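# The SS–RS–GD inequalities are true in the Frobenius norm: every $n$, $K$ and $d$, at step sizes up to $c/(n\sqrt K)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun, Sra and Jadbabaie conjectured that, for $(1-\eta)I\preceq A_1,\dots,A_n\preceq I$ and small $\eta$, the expected $K$-epoch updates of single shuffling, random reshuffling and gradient descent satisfy $\|W_{\rm ss}\|\le\|W_{\rm rs}\|\le\|W_{\rm gd}\|$ in the spectral norm. Peng refuted the first inequality at $n=3$, for every $\eta$. We prove that both inequalities hold in the Frobenius norm, for all $n$, $K$ and $d$, whenever $\eta\le c/(n\sqrt K)$, where $c$ is an absolute constant. The same is true in the Schatten $p$-norm for even $p$, with $c/p$ in place of $c$. The power of $K$ is optimal for every $n\ge3$. If the two smallest eigenvalues of the Hessian differ by at least $\gamma$, the original spectral-norm inequalities hold for $\eta\le (c/n)\min(\gamma,K^{-1/2})$, and the linear dependence on $\gamma$ is optimal.

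Two further theorems concern the actual error on quadratics with a common minimiser. Under the same gap and $\eta\le c\gamma/n$, the exponential rate of single shuffling, averaged over the shuffle, is at least as good as the almost sure rate of reshuffling. If all eigenvalues of the Hessian are $\gamma$-separated, $K\ge 1/(c\gamma^2)$ and $\eta\le c/(n\sqrt K)$, single shuffling has no larger mean-square error from a Gaussian start.

## 1. Introduction

### 1.1. Three orders and one conjecture

Let $M_1,\dots,M_n$ be real symmetric $d\times d$ matrices with $0\preceq M_i\preceq I$, where $n\ge2$. A gradient step of size $\eta>0$ on $f_i(x)=\frac12x^\top M_ix$ multiplies the iterate by $A_i=I-\eta M_i$. Every family with $(1-\eta)I\preceq A_i\preceq I$ has this form. Write $H=\frac1n\sum_iM_i$ for the Hessian of the average, and $\mu_1\le\dots\le\mu_d$ for its eigenvalues.

Let $P$ be the product of the $A_i$ in a uniformly random order. Single shuffling keeps one order for all $K$ epochs, reshuffling draws a new order each epoch, and gradient descent always uses the average. Their expected updates are

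$$W_{\rm ss}=\mathbb E\,P^K,\qquad W_{\rm rs}=(\mathbb E P)^K,\qquad W_{\rm gd}=(I-\eta H)^{nK}.$$

Yun, Sra and Jadbabaie [1] observed in regression experiments that shuffling once tends to be fastest. As an explanation they conjectured that, for $\eta$ below some constant $\eta_{n,K}$,

$$\|W_{\rm ss}\|\le\|W_{\rm rs}\|\le\|W_{\rm gd}\| \tag{1}$$

in the spectral norm. They suggested $1/(nK)$ as the order of that constant. The second inequality is a well-conditioned form of the conjecture of Recht and Ré [5].

### 1.2. What was left of the conjecture

| inequality | regime | status | source |
|---|---|---|---|
| second | $\eta\le 1/(4n^2+1)$ | true | [2] |
| second | $\eta\le1/(16\sqrt n+1)$ | true, and this order is optimal | [4] |
| first | $n=d=2$; or $n=2$, $K=2^m$, $\eta\le 1/(2K)$ | true | [1] |
| first | $n=K=2$, $d=4$, $\eta$ close to 1 | false | [3] |
| first | $n=3$, $K=2$, $d=4$, every $\eta$ | false | [2] |

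For general $n$, the first inequality is proved in [1] under a non-degeneracy condition, below a step size that depends on the matrices. For isotropic Gaussian data in high dimension, [6] shows that single shuffling beats independent sampling and flip-flop orders. We know of no earlier theorem that puts single shuffling ahead of reshuffling uniformly over all well-conditioned families, for any $n\ge3$.

Our starting point is the doubling identity in [3, Remark 5.1]. Let $S$ and $\Omega$ be the symmetric and skew parts of $P-\mathbb EP$. For general $n$ and $K=2$, that identity becomes

$$W_{\rm ss}-W_{\rm rs}=\mathbb E S^2+\mathbb E\Omega^2,\qquad S^2\succeq0,\quad \Omega^2\preceq 0 .$$

At $n=2$ one has $S=0$, so only a negative eigenvalue can violate the first inequality. This is what happens in [3]. For $n\ge3$ the term $S$ appears and works against single shuffling. We show that $S$ is much smaller than $\Omega$ once the comparison is averaged over directions that decay at nearly the same rate.

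### 1.3. Results

Here $c>0$ is an absolute constant. None of the thresholds involves $d$.

- **The Frobenius norm** (Theorem 4.1). For even $p$ and $\eta\le c/(pn\sqrt K)$, both inequalities of (1) hold in the Schatten $p$-norm, with no further hypothesis. At $p=2$ this compares the squared lengths of the expected iterates, averaged over a standard Gaussian start.

- **The spectral norm under a gap** (Theorem 5.1). If $\mu_2-\mu_1\ge\gamma$ and $\eta\le(c/n)\min(\gamma,K^{-1/2})$, then (1) holds as conjectured.

- **Convergence rates** (Theorem 6.1). If $\mu_2-\mu_1\ge\gamma$ and $\eta\le c\gamma/n$, the average exponential rate of single shuffling is at least as good as the almost sure rate of reshuffling. It is strictly better unless the slowest eigenvector of $H$ is an eigenvector of every $M_i$.

- **Mean-square error** (Theorem 6.2). Suppose all eigenvalues of $H$ are $\gamma$-separated, $K\ge1/(c\gamma^2)$ and $\eta\le c/(n\sqrt K)$. Then single shuffling has no larger mean-square error than reshuffling from a standard Gaussian start.

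- **Sharpness** (Proposition 7.1). For all $n\ge3$ and $K\ge2$, the first inequality fails in every Schatten norm at some $\eta<4/\sqrt K$. For fixed $n\ge3$ the Frobenius threshold therefore has order exactly $K^{-1/2}$. The linear dependence on $\gamma$ in Theorem 5.1 is also optimal, and Theorem 6.2 is false without a spectral hypothesis.

### 1.4. What is not claimed

We do not compute $c$, and we do not claim that the power of $n$ is optimal. Optimality in $K$ is claimed for Theorem 4.1 only. Theorem 6.1 concerns the average over the shuffle and not each individual order. The statements about errors assume a common minimiser. The constant $\eta^*_{2,2}$ of [3] is not determined here.

## 2. The objects

### 2.1. Symmetric and skew fluctuations

Put $h=n\eta$ and $s=n\eta^2\le h^2$. In Sections 2–6 we assume $h\le1/6$. The notation $\lesssim$ and the letters $C,c_1$ refer to positive absolute constants that do not depend on $c$. The constant $c$ is chosen last. We write $[X,Y]=XY-YX$.

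Give the components independent uniform labels $u_i\in[0,1]$, and let $P$ be the product in increasing order of the labels. Set

$$R=\mathbb EP,\qquad \Delta=P-R,\qquad S=\tfrac12(\Delta+\Delta^\top),\qquad\Omega=\tfrac12(\Delta-\Delta^\top).$$

Reversing the order transposes $P$, so $R$ and $W_{\rm ss}$ are symmetric. Let $r_1\ge\dots\ge r_d$ be the eigenvalues of $R$, and put $\delta_{jk}=|r_j-r_k|$. Matrix entries always refer to a corresponding orthonormal eigenbasis $e_1,\dots,e_d$. The entrywise form of the doubling identity is

$$\Delta_{jk}\Delta_{kj}=S_{jk}^2-\Omega_{jk}^2. \tag{2}$$

We have $\|P\|\le1$, $\|P-I\|\le h$ and $\|P-(I-hH)\|\le e^h-1-h\le h^2$. With Weyl's inequality, these give

$$\|\Delta\|\le2h^2,\qquad 1-h\le r_j\le1,\qquad |r_j-(1-h\mu_j)|\le h^2. \tag{3}$$

For $q\in[0,1]$ and an integer $K\ge2$ we shall use

$$\sum_{a=0}^{K-1}q^a\lesssim\frac K{1+K(1-q)},\qquad \sum_{1\le t<t'\le K}q^{t'-t-1}\gtrsim\frac{K^2}{1+K(1-q)}. \tag{4}$$

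For the second bound, keep only the exponents $a\le\min\{\frac{K-2}2,\frac1{2(1-q)}\}$. Each occurs at least $K/2$ times and has $q^a\ge\frac12$. When $q=r_k/r_j\le1$, we have $\delta_{jk}\le1-q\le2\delta_{jk}$.

### 2.2. Weights

A *weight* is a matrix $w=\operatorname{diag}(w_1,\dots,w_d)\succeq0$. Given a real horizon $T\ge1$, define

$$|X|_w^2=\|wX\|_F^2+\|Xw\|_F^2=\sum_{j,k}(w_j^2+w_k^2)X_{jk}^2,\qquad |X|_{w,T}^2=\sum_{j,k}\frac{w_j^2+w_k^2}{1+T\delta_{jk}}X_{jk}^2 .$$

Both are Hilbert seminorms in which symmetric and skew matrices are orthogonal, and

$$|X|_{w,T}^2\le|X|_w^2\le(1+Th)|X|_{w,T}^2. \tag{5}$$

Call $w$ *$\Lambda$-regular* if, for all $j,k$,

$$(w_j-w_k)^2\le\Lambda^2\delta_{jk}^2\,\frac{w_j^2+w_k^2}{1+T\delta_{jk}}.$$

For such a weight and every $X$,

$$\|[X,w]\|_F\le\Lambda\,\big|[X,R]\big|_{w,T}. \tag{6}$$

We need two examples.

**(a)** If $L\ge\max(2,T)$, then $w=R^{L/2}$ is $2L$-regular. Indeed, $|w_j-w_k|\le\max(w_j,w_k)\min(1,L\delta_{jk})$, and $\min(1,x)^2(1+x)\le2x^2$ for $x\ge0$.

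**(b)** If $r_1-r_2\ge g>0$, then $w=e_1e_1^\top$ is $(T+1/g)$-regular. Indeed, $(T\delta+\delta/g)^2\ge1+T\delta$ for $\delta\ge g$.

### 2.3. Two lemmas

A *word* is a product of distinct factors $A_k$, in any order. Put $\zeta_i=\|[M_i,w]\|_F$ and $\zeta^2=\frac1n\sum_i\zeta_i^2$.

**Lemma 2.1** (moving a weight through a word). *Let $U,V$ be words and $X$ any matrix.*

*(i) $|UXV-X|_w\lesssim h|X|_w+h\zeta\|X\|$.*

*(ii) If one extra factor $M_l$ is inserted anywhere in $U$ or $V$, then $|UXV|_w\lesssim|X|_w+(h\zeta+\zeta_l)\|X\|$.*

*Proof.* We have
$$wUXV=U(wX)V+[w,U]XV,\qquad UXVw=U(Xw)V+UX[V,w].$$
A word has norm at most 1 and lies within $h$ of $I$. By the Leibniz rule, its commutator with $w$ has Frobenius norm at most $\eta\sum_k\zeta_k\le h\zeta$. An extra factor $M_l$ keeps the norm at most 1 and adds $\zeta_l$ to the commutator bound. ∎

The second lemma bounds the higher terms of a perturbation series. Its estimate does not deteriorate when the powers $r_j^L$ have very different sizes.

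**Lemma 2.2** (cyclic products). *Let $R$ be any symmetric matrix with spectrum in $[\frac12,1]$. Let $L\ge2$ be an integer, $1\le T\le L$ and $w=R^{L/2}$. Suppose $\|X_t\|\le\varepsilon/L$ for $t=1,\dots,L$, where $\varepsilon\le1$. Let $F_m$ collect the terms of $\operatorname{tr}\prod_{t=1}^L(R+X_t)$ with exactly $m$ factors $X_t$. Then*

$$\sum_{m\ge3}|F_m|\lesssim\varepsilon L\sum_t|X_t|_{w,T}^2 .$$

*Proof.* Positions $t_1<\dots<t_m$ contribute $\operatorname{tr}(X_{t_1}R^{a_1}\cdots X_{t_m}R^{a_m})$, where the cyclic gaps $a_l$ sum to $L-m$. Expand this trace in the eigenbasis, with index $k_l$ in gap $l$. Group the terms according to $j=\min_lk_l$ and the first $l$ with $k_l=j$.

Within a group, each other gap is restricted either to indices $k\ge j$ or to indices $k>j$. Its power $R^a$ then has norm at most $r_j^a$. Define

$$N_j(a,X)^2=\sum_{k\ge j}(r_k/r_j)^{2a}X_{kj}^2 .$$

Since $m\ge3$, the gaps $l-1,l,l+1$ are distinct. The group therefore has absolute value at most

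$$r_j^{L-m}(\varepsilon/L)^{m-2}\,N_j(a_{l-1},X_{t_l})\,N_j(a_{l+1},X_{t_{l+1}}^\top).$$

Bound the product of the two $N_j$ by the mean of their squares. A position and an adjacent gap determine two of the $m$ positions, leaving at most $L^{m-2}/(m-2)!$ choices for the others. Hence

$$|F_m|\le\frac{2^m\varepsilon^{m-2}}{(m-2)!}\sum_{t,j}r_j^L\sum_{a<L}\big(N_j(a,X_t)^2+N_j(a,X_t^\top)^2\big).$$

By (4), $\sum_{a<L}(r_k/r_j)^{2a}\lesssim L/(1+T\delta_{jk})$ for $k\ge j$. Summing over $m\ge3$ finishes the proof. ∎

## 3. The skew part dominates

**Proposition 3.1.** *There is an absolute $\varepsilon_0>0$ with the following property. Suppose $1\le T\le\Lambda$, the weight $w$ is $\Lambda$-regular, and $\varepsilon:=\Lambda h^2\le\varepsilon_0$. Then*

$$\mathbb E|S|_w^2\lesssim\varepsilon\,\mathbb E|\Omega|_{w,T}^2,\qquad s\zeta^2\lesssim\Lambda^2\,\mathbb E|\Omega|_{w,T}^2 .$$

*In particular, $\mathbb E|\Delta|_{w,T}^2\lesssim\mathbb E|\Omega|_{w,T}^2$. If $w$ is invertible, then $\mathbb E|\Omega|^2_{w,T}>0$ unless all the $M_i$ commute.*

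The leading term of $\Delta$ is a sum of commutators, hence skew; this underlies the small-step expansion in [1]. That term may be arbitrarily small in the weighted seminorm, so we must bound the remainder relative to it.

*Proof.* Put

$$C_i=\eta\sum_j[M_j,M_i],\qquad\alpha_{ij}=\big|[M_i,M_j]\big|_w,\qquad\beta_i=|C_i|_w .$$

Then $\|C_i\|\le2h$. As with $\zeta$, the symbols $\alpha_i,\alpha,\beta$ denote root mean squares over the omitted indices.

*Step 1: the leading term.* Let

$$\Delta_0=\frac{\eta^2}2\sum_{i<j}\operatorname{sgn}(u_j-u_i)[M_i,M_j].$$

The function $\varphi(u,v)=\operatorname{sgn}(v-u)-2(v-u)$ has mean zero in each variable and mean square $\frac13$. We can write

$$\Delta_0=\eta\sum_i(u_i-\tfrac12)C_i+\frac{\eta^2}2\sum_{i<j}\varphi(u_i,u_j)[M_i,M_j],$$

where the scalar coefficients are mutually orthogonal. Thus

$$\Gamma:=\mathbb E|\Delta_0|_{w,T}^2=\frac{\eta^2}{12}\sum_i|C_i|_{w,T}^2+\frac{\eta^4}{12}\sum_{i<j}\big|[M_i,M_j]\big|_{w,T}^2 . \tag{7}$$

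Since $h^2(1+Th)\le2\varepsilon$, (5) gives

$$h^2(s\beta^2+s^2\alpha^2)\lesssim\varepsilon\Gamma. \tag{8}$$

*Step 2: two averaged commutators.* For $J\subseteq\{1,\dots,n\}$ and $t\in[0,1]$, let $U_J(t)$ be the ordered product of the $A_k$ with $k\notin J$ and $u_k<t$. Define $V_J(t)$ in the same way with $u_k\ge t$. Set

$$Y_i(t)=\eta\sum_{j\ne i}U_{\{i,j\}}(t)[M_j,M_i]V_{\{i,j\}}(t),\qquad \tilde Y_i(t)=\eta\sum_{j\ne i}U_{\{j\}}(t)[M_j,M_i]V_{\{j\}}(t).$$

We claim that, for all $t$ and all labels,

$$|Y_i(t)-C_i|_w+|\tilde Y_i(t)-C_i|_w\lesssim\omega_i:=h\beta_i+\eta h\alpha_i+h^2\zeta. \tag{9}$$

In the $j$-th summand, restore the missing factor $A_j=I-\eta M_j$. By Lemma 2.1(ii), this changes the summand by $\lesssim\eta^2(\alpha_{ij}+\zeta_j+h\zeta)$. The total change is $\lesssim\eta h(\alpha_i+\zeta)$. The outer words are now independent of $j$, so the sum has the form $UC_iV$. By Lemma 2.1(i), it differs from $C_i$ by $\lesssim h\beta_i+h^2\zeta$. This proves (9).

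*Step 3: controlling $\zeta$.* The Leibniz rule gives

$$[M_i,P]=\eta\sum_jU_{\{j\}}(u_j)[M_j,M_i]V_{\{j\}}(u_j).$$

The functions $U_{\{j\}}(\cdot)$ and $V_{\{j\}}(\cdot)$ are independent of $u_j$. Taking expectations therefore yields $[M_i,R]=\int_0^1\mathbb E\tilde Y_i(t)\,dt$. By (6) and (9),
$$\zeta_i\lesssim\Lambda(|C_i|_{w,T}+\omega_i).$$
Let $\omega$ be the root mean square of the $\omega_i$. Using (7) and (8), we obtain

$$s\zeta^2\lesssim\Lambda^2(\Gamma+s\omega^2),\qquad s\omega^2\lesssim\varepsilon\Gamma+h^4s\zeta^2 .$$

Substitute the second estimate into the first. Since $\Lambda^2h^4=\varepsilon^2$ is small, the term containing $\zeta$ can be absorbed on the left. Thus

$$s\zeta^2\lesssim\Lambda^2\Gamma,\qquad s\omega^2\lesssim\varepsilon\Gamma. \tag{10}$$

*Step 4: the remainder.* Let $\Xi=\Delta-\Delta_0$, which has mean zero. Let $\nabla_i$ be the identity minus averaging over $u_i$. The Hoeffding decomposition [7], applied entrywise, gives

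$$\mathbb E|\Xi|_w^2\le\sum_i\mathbb E\big|\mathbb E[\Xi\mid u_i]\big|_w^2+\sum_{i<j}\mathbb E|\nabla_i\nabla_j\Xi|_w^2. \tag{11}$$

Indeed, the second sum counts each orthogonal component of order two or more at least once.

Consider the first sum. When $u_i$ increases past $u_j$, the product $P$ jumps by $\eta^2U_{\{i,j\}}(u_j)[M_j,M_i]V_{\{i,j\}}(u_j)$. Consequently

$$\mathbb E[\Xi\mid u_i=t]-\mathbb E[\Xi\mid u_i=0]=\eta\int_0^t\big(\mathbb EY_i(t')-C_i\big)\,dt'.$$

By (9) and (10), the first sum in (11) is $\lesssim s\omega^2\lesssim\varepsilon\Gamma$.

For the second sum, let $P^{ij}$ be $P$ with $A_i,A_j$ replaced by $M_i,M_j$. When we expand the two factors $A_i,A_j$ in $P$, a term without $M_i$ does not depend on $u_i$, and likewise for $j$. Hence $\nabla_i\nabla_jP=\eta^2\nabla_i\nabla_jP^{ij}$.

Let $Q$ be the ordered product of the other $n-2$ factors, and let $N$ be the product of $M_i,M_j$ in the order of their labels. Move these two matrices to the left end of $P^{ij}$. This writes $P^{ij}-NQ$ as a sum of terms $-\eta U[M_k,M_l]V$, with at most one term for each $k$ and each $l\in\{i,j\}$. In each term, $U$ and $V$ are words, one of which contains an extra factor $M_i$ or $M_j$. Lemma 2.1(ii) gives

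$$|P^{ij}-NQ|_w\lesssim h(\alpha_i+\alpha_j+\zeta_i+\zeta_j+\zeta).$$

Since $Q$ does not depend on $u_i,u_j$, we also have

$$\nabla_i\nabla_j(\eta^2NQ-\Delta_0)=\tfrac{\eta^2}2\varphi(u_i,u_j)[M_i,M_j](Q-I).$$

By Lemma 2.1(i), its seminorm is $\lesssim\eta^2h(\alpha_{ij}+\zeta)$. The operator $\nabla_i\nabla_j$ multiplies a uniform bound by at most 4. Therefore the second sum in (11) is $\lesssim s^2h^2(\alpha^2+\zeta^2)$. This is $\lesssim\varepsilon\Gamma$ by (8), (10) and $s\le h^2$.

*Step 5: conclusion.* We have shown $\mathbb E|\Xi|_w^2\lesssim\varepsilon\Gamma$. Because $\Delta_0$ is skew, $S$ is the symmetric part of $\Xi$ and $\Omega-\Delta_0$ is its skew part. Thus $\mathbb E|S|_w^2\lesssim\varepsilon\Gamma$, while $\mathbb E|\Omega|_{w,T}^2\ge\Gamma/4$ for small $\varepsilon_0$. The remaining assertions follow from (10) and (7). ∎

## 4. The inequalities in the Frobenius norm

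Write $\|X\|_p$ for the Schatten $p$-norm, so that $\|X\|_2=\|X\|_F$.

**Theorem 4.1.** *There is an absolute $c>0$ such that, for all $n\ge2$, $K\ge1$, $d\ge1$ and even $p\ge2$,*

$$\eta\le\frac c{pn\sqrt K}\quad\Longrightarrow\quad\|W_{\rm ss}\|_p\le\|W_{\rm rs}\|_p\le\|W_{\rm gd}\|_p .$$

*For $K\ge2$ the first inequality is then strict unless all the $A_i$ commute.*

*Proof of the first inequality.* The case $K=1$ is an identity, so let $K\ge2$. Take $L=pK$, $T=K$ and $w=R^{L/2}$. By example (a) and (3), Proposition 3.1 and Lemma 2.2 both apply with $\varepsilon=2Lh^2\le2c^2/p$.

For independent copies $P_1,\dots,P_p$ of $P$,

$$\|W_{\rm ss}\|_p^p=\mathbb E\operatorname{tr}(P_1^K\cdots P_p^K).$$

Expand each factor around $R$. The term of order zero is $\|W_{\rm rs}\|_p^p$. The terms of order one have mean zero, as do the terms of order two that involve different copies. By (2),

$$\mathbb EF_2=\sum_{j,k}\psi_{jk}\,\mathbb E(S_{jk}^2-\Omega_{jk}^2),\qquad\psi_{jk}=\frac p2\sum_{1\le t<t'\le K}\big(r_k^ar_j^{L-2-a}+r_j^ar_k^{L-2-a}\big), \tag{12}$$

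where $a=t'-t-1$. By (4),

$$pK^2\frac{w_j^2+w_k^2}{1+K\delta_{jk}}\lesssim\psi_{jk}\lesssim pK^2(w_j^2+w_k^2).$$

The higher terms contribute $\lesssim\varepsilon L^2\,\mathbb E|\Delta|_{w,K}^2$. Proposition 3.1 now gives

$$\|W_{\rm ss}\|_p^p-\|W_{\rm rs}\|_p^p\le pK^2(-c_1+Cp\varepsilon)\,\mathbb E|\Omega|_{w,K}^2 .$$

Since $p\varepsilon\le2c^2$, the bracket is negative for small $c$. Strictness follows from the last assertion of Proposition 3.1. ∎

*Proof of the second inequality.* We use the second-order gain from sampling without replacement, as in [2, 4]. Longer products are estimated through their end factors, as in [2].

Put $G=I-\eta H$ and $D_i=M_i-H$. Then $\|D_i\|\le1$ and $\sum_iD_i=0$. Expanding $A_i=G-\eta D_i$ gives $\Theta:=R-G^n=\sum_{m=2}^n\Theta_m$, where

$$\Theta_m=(-\eta)^m\sum_{a_0+\dots+a_m=n-m}\mathbb E\big[G^{a_0}D_{i_1}G^{a_1}\cdots D_{i_m}G^{a_m}\big].$$

Here the $a_l$ are nonnegative integers and $i_1,\dots,i_m$ are uniformly random distinct indices. Given the other indices, $D_{i_1}$ has mean $-\frac1{n-m+1}\sum_{l\ge2}D_{i_l}$.

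Let $x$ be a unit eigenvector of $G$, and put $\nu^2=\frac1n\sum_i\|D_ix\|^2$. Substituting the conditional mean and applying Cauchy–Schwarz gives

$$\|\Theta_m\|\le b_m,\qquad\|\Theta_mx\|\le b_m\nu,\qquad|x^\top\Theta_mx|\le b_m\nu^2,$$

where

$$b_m=\eta^m\binom nm\frac{m-1}{n-m+1}\le\frac{\eta h^{m-1}}{(m-1)!}.$$

Thus $\sum_{m\ge2}b_m\le2s$ and $\sum_{m\ge3}b_m\le sh$. For $m=2$, the same substitution and $G\succeq(1-\eta)I$ give $x^\top\Theta_2x\le-\frac s2(1-h)\nu^2$. As $h\le\frac16$, we conclude that

$$\|\Theta\|\le2s,\qquad\|\Theta x\|\le2s\nu,\qquad x^\top\Theta x\le-s\nu^2/4 .$$

Let $x_j$ be an orthonormal eigenbasis of $G$, with eigenvalues $g_j$ and corresponding values $\nu_j$. Put $L=pK$ and $\Sigma=\sum_jg_j^{nL}\nu_j^2$. Expand $\operatorname{tr}(G^n+\Theta)^L$, using the weight $w=G^{nL/2}$.

The first-order term is at most $-Ls\Sigma/4$. The second-order term is, entry by entry, $\lesssim L^2|\Theta|_w^2$. Lemma 2.2, with $G^n$ in place of $R$, gives the same bound for the higher terms. Since $|\Theta|_w^2\le8s^2\Sigma$,

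$$\|W_{\rm rs}\|_p^p-\|W_{\rm gd}\|_p^p\le Ls\,(-\tfrac14+CLs)\,\Sigma\le0$$

for small $c$, because $Ls\le c^2$. ∎

## 5. The spectral norm under a gap

In this section and the next, $d\ge2$. Note that a gap $\gamma$ between eigenvalues of $H$ is at most 1.

**Theorem 5.1.** *There is an absolute $c>0$ such that, if $\mu_2-\mu_1\ge\gamma>0$ and $\eta\le\frac cn\min(\gamma,K^{-1/2})$, then*

$$\|W_{\rm ss}\|\le\|W_{\rm rs}\|\le\|W_{\rm gd}\| .$$

*Proof.* Liu [4, Theorem 3.4] proves $\|R\|\le\|I-\eta H\|^n$ for $\eta\le1/(16\sqrt n+1)$. This gives the second inequality when $c\le1/17$.

For the first, assume $K\ge2$. By (3), $r_1-r_2\ge h\gamma/2$. Take $e=e_1$, $w=ee^\top$ and $T=K$. By example (b), Proposition 3.1 applies with
$$\varepsilon=Kh^2+2h/\gamma\le3c.$$
Set $\mathcal G=K^2\,\mathbb E|\Omega|_{w,K}^2$, $\hat R=R/r_1$ and $\hat\Delta=\Delta/r_1$. Write

$$W_{\rm ss}/r_1^K=\hat R^K+E,\qquad E=\sum_{m\ge2}E_m,$$

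where $E_m$ is the expected sum of the terms with $m$ factors $\hat\Delta$. By (4) and Proposition 3.1,

$$K\sum_{a<K}\mathbb E\big(\|\hat R^a\hat\Delta e\|^2+\|\hat R^a\hat\Delta^\top e\|^2\big)\lesssim\mathcal G. \tag{13}$$

The same two facts, with (2), give

$$e^\top E_2e=r_1^{-2}\sum_k\sum_{t<t'}(r_k/r_1)^{t'-t-1}\,\mathbb E(S_{1k}^2-\Omega_{1k}^2)\le(-c_1+C\varepsilon)\mathcal G .$$

Fixing the first or last internal gap in a term of $E_m$ leaves at most $K^{m-1}/(m-2)!$ choices of positions. Also $\|\hat\Delta\|\le4h^2$, $\|\hat R\|=1$ and $\hat Re=e$. Retain one or both end vectors of the form appearing in (13), bound the other factors in norm, and apply Cauchy–Schwarz. This gives

$$\|E_me\|\lesssim\frac{(4Kh^2)^{m-1}}{(m-2)!}\sqrt{\mathcal G}\quad(m\ge2),\qquad|e^\top E_me|\lesssim\frac{(4Kh^2)^{m-2}}{(m-2)!}\,\mathcal G\quad(m\ge3).$$

Bounding all factors in norm gives $\|E\|\lesssim(Kh^2)^2$.

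Put $\kappa=1-(r_2/r_1)^K\gtrsim\min(1,Kh\gamma)$. Since $(Kh^2)^2\le\varepsilon^2\min(1,Kh\gamma)$, for small $c$ we have

$$e^\top Ee\le-\tfrac{c_1}2\mathcal G,\qquad\|Ee\|\lesssim\varepsilon\sqrt{\kappa\mathcal G},\qquad\|E\|\lesssim\varepsilon^2\kappa .$$

For $x=te+y$ with $y\perp e$, it follows that

$$x^\top(I-\hat R^K-E)x\ge\tfrac{c_1}2\mathcal Gt^2-C\varepsilon\sqrt{\kappa\mathcal G}\,|t|\,\|y\|+(1-C\varepsilon^2)\kappa\|y\|^2\ge0 .$$

Finally, $\hat R^K+E\succeq-\|E\|I\succeq-I$. Hence $\|W_{\rm ss}\|\le r_1^K=\|W_{\rm rs}\|$. ∎

## 6. From expected iterates to actual errors

An expected iterate can be small because different runs cancel. The next two theorems measure the error before averaging. Let $P_1,P_2,\dots$ be independent copies of $P$.

### 6.1. Exponential rates

With $\rho$ denoting spectral radius, define

$$\lambda_{\rm ss}=\mathbb E\lim_{K\to\infty}\tfrac1K\log\|P^K\|=\mathbb E\log\rho(P),\qquad\lambda_{\rm rs}=\lim_{K\to\infty}\tfrac1K\log\|P_K\cdots P_1\| .$$

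By the Furstenberg–Kesten theorem [8], the second limit exists almost surely and equals $\lim\frac1K\mathbb E\log\|P_K\cdots P_1\|$. A smaller value means faster convergence.

**Theorem 6.1.** *There is an absolute $c>0$ with the following property. Suppose $\mu_2-\mu_1\ge\gamma>0$ and $\eta\le c\gamma/n$. If $v$ is a unit eigenvector of $H$ for $\mu_1$, then*

$$\lambda_{\rm ss}\le\lambda_{\rm rs}-c\,n\eta^3\gamma\sum_{i=1}^n\big\|M_iv-(v^\top M_iv)v\big\|^2 .$$

*Proof.* Put $g=h\gamma/2$, so that $r_1-r_2\ge g$ by (3). Take $e=e_1$, $w=ee^\top$, $T=1/g$ and $\Lambda=2/g$. Then $\varepsilon=2h^2/g\le4c$. Define

$$\mathcal G=\sum_{k\ge2}\frac{\mathbb E\Omega_{1k}^2}{\delta_{1k}} .$$

We have $\mathbb E|\Omega|_{w,T}^2\le2g\mathcal G$ and $\mathbb E|\Omega|_w^2\le2h\mathcal G$. Proposition 3.1 yields

$$\sum_{k\ge2}\frac{\mathbb ES_{1k}^2}{\delta_{1k}}\lesssim\varepsilon\mathcal G,\qquad\mathbb E|\Delta|_w^2\lesssim h\mathcal G,\qquad sg\zeta^2\lesssim\mathcal G. \tag{14}$$

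*Single shuffling.* For $0\le t\le1$, the eigenvalues of $R+t\Delta$ lie in the discs of radius $2h^2$ about the $r_j$. The disc about $r_1$ is disjoint from the others. By continuity it contains exactly one eigenvalue of $P$, which is real and equals $\rho(P)$.

Decompose the space as $\mathbb Re\oplus e^\perp$. Put $b=(\Delta_{1k})_{k\ge2}$, $b'=(\Delta_{k1})_{k\ge2}$ and $J=\operatorname{diag}(\delta_{1k})_{k\ge2}\succeq gI$. The Schur complement formula gives

$$\rho(P)=r_1+\Delta_{11}+b^\top(J+B)^{-1}b',$$

where $B$ is the compression of $(\rho(P)-r_1)I-\Delta$ to $e^\perp$. Since $\|B\|\le4h^2$, we have $\|J^{-1/2}BJ^{-1/2}\|\le2\varepsilon$. The last term therefore differs from $b^\top J^{-1}b'$ by $\lesssim\varepsilon(b^\top J^{-1}b+b'^\top J^{-1}b')$.

By (2) and (14), $\mathbb E\rho(P)\le r_1-\mathcal G/2$ for small $c$. Jensen's inequality gives

$$\lambda_{\rm ss}\le\log r_1-\mathcal G/2 .$$

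*Reshuffling.* If $y\perp e$ and $\|y\|\le1$, then $P(e+y)=(r_1+\xi)(e+y')$ with $y'\perp e$, where

$$\xi=e^\top\Delta(e+y),\qquad|\xi|\le4h^2,\qquad\|y'\|\le\frac{r_2+4h^2}{r_1-4h^2}\le1 .$$

Iterate this with $P_1,P_2,\dots$, starting from $y=0$. Conditionally on the past, $\xi$ has mean zero, and its variance is $\lesssim h\mathcal G$ by (14). Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,

$$\mathbb E\log\|P_K\cdots P_1e\|\ge K(\log r_1-Ch\mathcal G).$$

Thus $\lambda_{\rm rs}-\lambda_{\rm ss}\ge\mathcal G/4\gtrsim n^2\eta^3\gamma\zeta^2$.

*Replacing $e$ by $v$.* The Leibniz rule gives $\|[P,w]+h[H,w]\|_F\le2h^2\zeta$. Taking expectations and using $[R,w]=0$, we get $\|[H,w]\|_F\le2h\zeta$.

For a symmetric $M$ and a unit vector $x$,
$$\|[M,xx^\top]\|_F^2=2\|Mx-(x^\top Mx)x\|^2 .$$
The bound $\|R-(I-hH)\|\le h^2$ implies $e^\top He\le\mu_1+2h\le\mu_2-\gamma/2$. Consequently

$$\|[H,w]\|_F\ge\tfrac\gamma2\|vv^\top-w\|_F .$$

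Hence $\|vv^\top-w\|_F\lesssim\zeta$, and $\|[M_i,vv^\top]\|_F\lesssim\zeta_i+\zeta$. The sum in the theorem is therefore $\lesssim n\zeta^2$, which completes the proof. ∎

### 6.2. Mean-square error after finitely many epochs

From a standard Gaussian start, the mean-square errors after $K$ epochs are

$$\mathcal E_{\rm ss}=\mathbb E\|P^K\|_F^2,\qquad\mathcal E_{\rm rs}=\mathbb E\|P_K\cdots P_1\|_F^2 .$$

**Theorem 6.2.** *There is an absolute $c>0$ with the following property. Suppose $\mu_{j+1}-\mu_j\ge\gamma>0$ for all $j<d$, that $K\ge1/(c\gamma^2)$, and that $\eta\le c/(n\sqrt K)$. Then $\mathcal E_{\rm ss}\le\mathcal E_{\rm rs}$, strictly unless all the $A_i$ commute.*

*Proof.* Put $\theta=\min(1,Kh\gamma)$. For small $c$, the hypotheses and (3) imply

$$K\ge12,\qquad Kh^2\le c\theta^2,\qquad\delta_{jk}\ge h\gamma/2\quad(j\ne k).$$

Each error is the expected trace of a product of $L=2K$ factors. Expand both around $R$, with $w=R^K$, $T=K$ and $\varepsilon=4Kh^2$. By Lemma 2.2 and Proposition 3.1, the terms of order at least three contribute $\lesssim\varepsilon K^2\,\mathbb E|\Omega|_{w,K}^2$.

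The terms of order zero agree, and those of order one have mean zero. At order two, pairs from the same epoch contribute equally to both errors. Pairs from different epochs contribute only to $\mathcal E_{\rm ss}$, and their total is

$$\sum_{j,k}\Big[\psi_{jk}\,\mathbb E(S_{jk}^2-\Omega_{jk}^2)+\chi_{jk}\,\mathbb E(S_{jk}^2+\Omega_{jk}^2)\Big].$$

Here $\psi$ is given by (12) with $p=2$, and comes from pairs in the same half of $P^K(P^K)^\top$. Pairs in opposite halves give

$$\chi_{jk}=\sum_{t\ne t'}r_j^{t+t'-2}r_k^{2K-t-t'},$$

which is symmetric in $j,k$ by the substitution $t\mapsto K+1-t$, $t'\mapsto K+1-t'$. Both kernels are $\lesssim K^2(w_j^2+w_k^2)$.

For $q=r_k/r_j\le1$, the difference of the kernels factors term by term:

$$\psi_{jk}-\chi_{jk}=r_j^{2K-2}\sum_{1\le t<t'\le K}q^{t'-t-1}\,(1-q^{2t-1})\,(1-q^{2(K-t')+1}).$$

Keep only $K/4\le t<t'\le3K/4$. For $j\ne k$, both parentheses are then at least $1-q^{K/4}\gtrsim\theta$. By (4),

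$$\psi_{jk}-\chi_{jk}\gtrsim\theta^2K^2\,\frac{w_j^2+w_k^2}{1+K\delta_{jk}}\qquad(j\ne k).$$

Since $\Omega_{jj}=0$, Proposition 3.1 gives

$$\mathcal E_{\rm ss}-\mathcal E_{\rm rs}\le K^2(-c_1\theta^2+C\varepsilon)\,\mathbb E|\Omega|_{w,K}^2 .$$

The bracket is negative for small $c$, because $\varepsilon\le4c\theta^2$. ∎

## 7. How far the hypotheses can be relaxed

The examples use three equally spaced lines in the plane. This configuration appears in the appendix of [1], and a tensor square built from it is the counterexample of [2]. The violation in (i) comes from a negative eigenvalue, as in [3] and, for the second inequality, in [4].

**Proposition 7.1** (controls).

*(i) For every $n\ge3$ and $K\ge2$ there is an instance with $d=2$ and $\eta<\min(1,4/\sqrt K)$ such that $\|W_{\rm ss}\|_p>\|W_{\rm rs}\|_p$ for all $1\le p\le\infty$.*

*(ii) At $n=3$ and $K=2$, for every sufficiently small $\eta$, there is an instance with $\mu_2-\mu_1\ge\eta/16$ and $\|W_{\rm ss}\|>\|W_{\rm rs}\|$.*

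*(iii) There is an instance with $n=3$ and $H=\frac12I$ such that, for each $K\ge2$, $\mathcal E_{\rm ss}>\mathcal E_{\rm rs}$ for all sufficiently small $\eta$.*

*Proof.* Let $\Pi_1,\Pi_2,\Pi_3$ be the orthogonal projections onto three lines in $\mathbb R^2$ at mutual angles $\pi/3$. Their sum is $\frac32I$.

(i) Take $M_i=\Pi_i$ for $i\le3$ and $M_i=0$ otherwise. The dihedral group permutes the three projections and acts irreducibly, so $R$ is scalar. Put $\tau=(1-\eta)^{3/2}$. Every order gives $\det P=\tau^2$ and

$$\tfrac12\operatorname{tr}P=1-\tfrac32\eta+\tfrac38\eta^2+\tfrac1{16}\eta^3 .$$

This is the cubic Taylor polynomial of $\tau$. The later Taylor coefficients of $\tau$ are all positive, the first being $3/128$. Thus $f(\eta)=\operatorname{tr}P/(2\tau)$ satisfies $1-f(\eta)\ge3\eta^4/128$.

Since $f(0)=1$ and $f(\eta)\to-\infty$ as $\eta\to1$, we can choose $\eta\in(0,1)$ with $f(\eta)=\cos(\pi/K)$. The eigenvalues of $P$ are then $\tau e^{\pm i\pi/K}$, so

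$$W_{\rm ss}=-\tau^KI,\qquad W_{\rm rs}=\tau^K\cos^K(\pi/K)\,I .$$

Finally, $3\eta^4/128\le\pi^2/(2K^2)$ implies $\eta<4/\sqrt K$.

(ii) Take $A_i=(I-t\Pi_i)\otimes(I-t\Pi_i)$ and $\eta=t(2-t)$. Peng [2, Section 3] proves that this triple has $\|W_{\rm ss}\|>\|W_{\rm rs}\|$ at $K=2$ for all small $t>0$. Its mean is

$$(1-t)I+\tfrac{t^2}3\sum_i\Pi_i\otimes\Pi_i .$$

The matrix $\frac13\sum_i\Pi_i\otimes\Pi_i$ has eigenvalues $\frac12,\frac14,\frac14,0$. Hence $\mu_2-\mu_1=t^2/(4\eta)\ge\eta/16$.

(iii) Use the triple of (i), and write $f(\eta)=\cos\phi$ with $\phi>0$ small. Let $X^\circ$ be the traceless symmetric part of a $2\times2$ matrix $X$. Then $\|X\|_F^2=2\det X+2\|X^\circ\|_F^2$.

For the order $1,2,3$ we have $P^\circ=-\eta^3(\Pi_1\Pi_2\Pi_3)^\circ$, which is nonzero because $\Pi_1\Pi_2\Pi_3$ has rank one. All six products are orthogonally conjugate, so $z=\|P^\circ\|_F^2/\tau^2>0$ does not depend on the order. By symmetry, $\mathbb EP^\top P=\tau^2(1+z)I$. By Cayley–Hamilton, $(P^K)^\circ=\tau^{K-1}\frac{\sin K\phi}{\sin\phi}P^\circ$. Therefore

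$$\mathcal E_{\rm ss}=2\tau^{2K}\Big(1+z\,\frac{\sin^2K\phi}{\sin^2\phi}\Big),\qquad\mathcal E_{\rm rs}=2\tau^{2K}(1+z)^K .$$

As $\eta\to0$, both $z$ and $\phi$ tend to zero. The difference is $2\tau^{2K}z\,(K^2-K+o(1))$, which is positive. ∎

## 8. Verification

No step depends on a numerical computation, and the proofs have not been machine-checked. Two recent results are used without proof: Liu's theorem for the second inequality of Theorem 5.1, and Peng's example for the violation in Proposition 7.1(ii). The other external inputs are standard matrix perturbation theory, the Hoeffding decomposition and the Furstenberg–Kesten theorem.
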